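# Worst-case evaluation complexity of regularization methods with quasi-Newton updates and Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

Adaptive regularization with power $r\ge 1+\beta$ finds an $\epsilon$-critical point of a function that is bounded below and has a $\beta$-Hölder gradient in $O(\epsilon^{-(1+\beta)/\beta})$ evaluations, provided the model Hessians are bounded. We determine what remains of this bound when these matrices come from the safeguarded BFGS formula or, for $r>2$, from the Powell-symmetric-Broyden (PSB) formula. If steps need only satisfy the Cauchy condition, the sharp order for PSB is $\epsilon^{-2(1+\beta)/(2\beta-1)}$ when $\beta>1/2$. The worst case is exponential for PSB at $\beta=1/2$ and for BFGS at $\beta=1$, and convergence can fail below these thresholds. For BFGS with steps that minimize the model over subspaces containing the gradient, we obtain a second sharp trichotomy, which depends on both $r$ and $\beta$. Its examples use an admissible rule that never lowers the regularization parameter. Under every admissible deterministic rule, BFGS with exact model minimization can require $\epsilon^{-2(1+\beta)/\beta}$ evaluations in two variables.

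**Keywords:** nonlinear optimization; regularization methods; quasi-Newton updates; complexity analysis

## 1. Introduction

Bounds on the number of evaluations needed to find approximate critical points of nonconvex functions are now available for many regularization methods and many degrees of smoothness [3,4]. Lower bounds that apply to all algorithms are also known (see Carmon, Duchi, Hinder and Sidford [2], Zhou, Liu and Suzuki [17], and Ou, Paudice and Wang [12]). This paper asks how far the upper bounds extend to methods that learn curvature by quasi-Newton updating.

The problem is to minimize a function $f:\mathbb R^n\to\mathbb R$ whose gradient $g$ satisfies
$$\|g(x)-g(x')\|\le L\|x-x'\|^\beta\qquad(x,x'\in\mathbb R^n)\tag{1}$$
for some $\beta\in(0,1]$. Cartis, Gould and Toint [3] analyse methods whose model is a quadratic with Hessian $B_k$, plus a multiple of the $r$th power of the step length. For $r\ge1+\beta$, they show that a point with $\|g(x)\|\le\epsilon$ is found in $O(T)$ evaluations, where
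$$T\stackrel{\rm def}{=}\epsilon^{-(1+\beta)/\beta}.\tag{2}$$
They mention quasi-Newton formulae as a way of choosing $B_k$, and they assume that $\|B_k\|$ is bounded. These two features are hard to reconcile. The secant equation $B_{k+1}s_k=y_k$ implies $\|B_{k+1}\|\ge\|y_k\|/\|s_k\|$, and (1) allows this ratio to be as large as $L\|s_k\|^{\beta-1}$. Short steps may therefore create large matrices, which in turn allow shorter steps.

Unbounded model Hessians have been studied for Lipschitz gradients. Powell [14] proved convergence of trust-region methods when $\|B_k\|=O(k)$, and Toint [16] weakened this condition. The closest complexity results are those of Leconte and Orban [10] and of Diouane, Habiboullah and Orban [8,9], for trust regions and quadratic regularization. If $\|B_k\|=O(k^b)$, their bounds are $O(\epsilon^{-2/(1-b)})$ for $b<1$ and $\exp(O(\epsilon^{-2}))$ for $b=1$. The accompanying sharpness examples prescribe the matrices, and so do not decide what a given updating formula can do. The counterexamples of Dai [5] and Mascarenhas [11] do use the BFGS formula, but concern unsafeguarded linesearch methods.

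We analyse the algorithm of [3] with the PSB and safeguarded BFGS formulae themselves. We assume that $r\ge1+\beta$, that $r>2$ for PSB, and that the algorithm's two success thresholds are distinct. Set
$$\alpha\stackrel{\rm def}{=}\frac{r-1-\beta}{1+\beta},\qquad q\stackrel{\rm def}{=}\frac{(2-\beta)\alpha}{r-1}.\tag{3}$$
Table 1 gives the worst case over objective functions and over the choices of step and regularization parameter that the algorithm leaves open.

*Table 1. Worst-case number of evaluations.*

| Update and steps | Polynomial | $\exp(\Theta(T))$ | Convergence can fail |
|---|---|---|---|
| PSB, Cauchy condition | $\Theta(T^{2\beta/(2\beta-1)})$ if $\beta>\frac12$ | $\beta=\frac12$ | $\beta<\frac12$ |
| BFGS, Cauchy condition | never | $\beta=1$ | $\beta<1$ |
| BFGS, minimization over a subspace containing the gradient | $\Theta(T^{(2-q)/(1-q)})$ if $q<1$ | $q=1$ | $q>1$ |

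The examples for the last row never lower the regularization parameter, as [3] permits. For $q\le1$ they have two variables and use global model minimizers. We also show that BFGS with global model minimizers can require $T^2$ evaluations under every admissible deterministic parameter rule. On the other hand, the $O(T)$ bound is recovered if the memory of the update is bounded.

Section 2 describes the algorithm, Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 discusses the results, and two auxiliary lemmas are proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$th coordinate vector. We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$ independent of $\epsilon$ and of the iteration, and $A\asymp A'$ if the reverse inequality also holds. Throughout, $\epsilon\in(0,1]$.

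## 2. The algorithm

At the iterate $x_k$, with $g_k=g(x_k)$, the model and the decrease it predicts for a step $s_k$ are
$$m_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks+\frac{\sigma_k}{r}\|s\|^r,\qquad d_k=m_k(0)-m_k(s_k).$$
Every step must satisfy the *Cauchy condition*
$$m_k(s_k)\le\min_{t\ge0}m_k(-tg_k).\tag{4}$$
We call $s_k$ a *subspace step* if it minimizes $m_k$ globally over some linear subspace containing $g_k$. Such steps satisfy (4). They include the Cauchy step, Krylov subspace minimizers and the global minimizer.

Given a step $s$ and the resulting change $y$ in the gradient, the safeguarded BFGS update of a positive definite matrix $B$ is
$$B^+=\begin{cases}B-\dfrac{Bss^TB}{s^TBs}+\dfrac{yy^T}{y^Ts}&\text{if }y^Ts>\kappa\|y\|\|s\|,\\[2mm]B&\text{otherwise,}\end{cases}\tag{5}$$
where $\kappa\in(0,\frac12]$ is fixed. This skipping test is classical [7], and $B^+$ is positive definite. The PSB update [13] of a symmetric matrix $B$ is
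$$B^+=PBP+\frac{ys^T+sy^T}{\|s\|^2}-\frac{(y^Ts)\,ss^T}{\|s\|^4},\qquad P=I-\frac{ss^T}{\|s\|^2}.\tag{6}$$

The method below is Algorithm 2.1 of [3], without a target value and with the matrices specified.

**ALGORITHM 2.1 (Adaptive regularization with quasi-Newton updates)**

**Step 0: Initialization.** Choose $x_0$, a positive definite $B_0$, $\sigma_0>0$, one of the formulae (5) and (6), and constants $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.

**Step 1: Termination.** Stop if $\|g_k\|\le\epsilon$.

**Step 2: Trial step.** Find $s_k$ satisfying (4), and let $\rho_k=[f(x_k)-f(x_k+s_k)]/d_k$.

**Step 3: New iterate and matrix.** If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$, and obtain $B_{k+1}$ by updating $B_k$ with $s_k$ and $y_k=g_{k+1}-g_k$. Otherwise keep $x_k$ and $B_k$.

**Step 4: New parameter.** Choose
$$\sigma_{k+1}\in\begin{cases}[\gamma_1\sigma_k,\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}\tag{7}$$
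Increase $k$ by one and return to Step 1.

An iteration is *successful* if $\rho_k\ge\eta_1$. Since an iteration uses one function value and at most one gradient, it suffices to count iterations. A *parameter rule* is any deterministic way of making the choice (7) from the history of the run.

## 3. Worst-case evaluation complexity analysis

Our assumptions are as follows.

**AS.1** $f$ is continuously differentiable and satisfies (1) with $\beta\in(0,1]$.

**AS.2** $f(x)\ge f_{\rm low}>-\infty$ for all $x$.

**AS.3** $r\ge1+\beta$, and $r>2$ if (6) is used.

The requirement $r>2$ keeps the model bounded below when $B_k$ is indefinite. Note that
$$0\le\frac{\alpha}{r-1}<\frac1{1+\beta}.\tag{8}$$
In this section, implied constants may depend on $L$, $\beta$, $f(x_0)-f_{\rm low}$, $B_0$ and the parameters of the algorithm.

It is convenient to rescale. Let $\delta=\epsilon^{1/\beta}$, so that $T=1/(\epsilon\delta)$, and replace
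$$f(x),\ x_k,\ B_k,\ \sigma_k\qquad\text{by}\qquad Tf(\delta x),\ \ x_k/\delta,\ \ \delta^{1-\beta}B_k,\ \ \delta^{r-1-\beta}\sigma_k.\tag{9}$$
This divides gradients by $\epsilon$. It preserves $L$, the ratios $\rho_k$, the conditions on the steps, and (5)–(7). The tolerance becomes $1$, and the initial matrix and parameter do not increase. *All proofs and constructions use the scaled quantities.* In particular,
$$\sum_{k\ \rm successful}d_k\le\frac{T(f(x_0)-f_{\rm low})}{\eta_1}\lesssim T,\tag{10}$$
where $f(x_0)-f_{\rm low}$ is the gap of the original problem.

Let $p=1$ and $N_k=\operatorname{tr}B_k$ for BFGS, and let $p=2$ and $N_k=\|B_k\|_F$ for PSB. Define
$$W_k=\max[1,N_0,\dots,N_k].$$
This sequence is nondecreasing, $W_k\ge\|B_k\|$, and $W_0\lesssim1$.

Lemma 3.5 of [3] shows that (4) implies
$$d_k\ge\frac14\min\left[\frac{\|g_k\|^2}{2\|B_k\|},\Big(\frac{r\|g_k\|^r}{2\sigma_k}\Big)^{1/(r-1)}\right].$$
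Before termination we have $\|g_k\|>1$, and therefore
$$d_k\gtrsim\|g_k\|\min\big[W_k^{-1},\sigma_k^{-1/(r-1)}\big].\tag{11}$$
Our first lemma shows that $W_k$ controls the other quantities of interest.

**LEMMA 3.1** *Suppose that AS.1 and AS.3 hold. Before termination,*
$$\sigma_k\lesssim W_k^{r-1},\qquad d_k\gtrsim\frac{\|g_k\|}{W_k},\qquad\|s_k\|\gtrsim\frac1{W_k}.\tag{12}$$
*For BFGS, moreover, $\sigma_k\lesssim W_k^\alpha$. If $j$ of the first $k$ iterations are successful, then*
$$k\lesssim1+j+\log(TW_k).\tag{13}$$

*Proof* The parameter can increase only if $\rho_k<\eta_2$, and then by a factor of at most $\gamma_3$. It therefore suffices to bound $\sigma_k$ at such iterations. Since $f(x_k+s_k)\le f(x_k)+g_k^Ts_k+L\|s_k\|^{1+\beta}$, they satisfy
$$(1-\eta_2)d_k+\frac{\sigma_k}r\|s_k\|^r<L\|s_k\|^{1+\beta}-\tfrac12s_k^TB_ks_k.\tag{14}$$

Suppose first that $-\frac12s_k^TB_ks_k\le L\|s_k\|^{1+\beta}$, which always holds for BFGS. Then (14) gives $d_k\lesssim\|s_k\|^{1+\beta}$ and, with (11),
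$$\sigma_k\lesssim\|s_k\|^{1+\beta-r}\lesssim d_k^{-\alpha}\lesssim\max\big[W_k^\alpha,\sigma_k^{\alpha/(r-1)}\big].$$
By (8), it follows that $\sigma_k\lesssim W_k^\alpha\le W_k^{r-1}$.

In the remaining case $r>2$, and the right-hand side of (14) is at most $W_k\|s_k\|^2$. Thus $\|s_k\|^2\gtrsim d_k/W_k$ and
$$\sigma_k\lesssim W_k\|s_k\|^{2-r}\lesssim W_k^{r/2}d_k^{1-r/2}\lesssim\max\big[W_k^{r-1},W_k^{r/2}\sigma_k^{(r-2)/(2r-2)}\big].$$
Either term gives $\sigma_k\lesssim W_k^{r-1}$.

The bound on $d_k$ now follows from (11). The bound on $\|s_k\|$ follows from it, because $d_k\le\|g_k\|\|s_k\|+\frac12W_k\|s_k\|^2$ and $\|g_k\|>1$. Finally, (7) gives $\sigma_k\ge\sigma_0\gamma_1^j\gamma_2^{k-j}$, and the scaled initial parameter satisfies $\log(1/\sigma_0)\lesssim1+\log T$. This proves (13). ■

We next use two standard properties of the updates (see [1,6]). When the BFGS update is not skipped,
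$$N_{k+1}-N_k=\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}\le\frac L\kappa\|s_k\|^{\beta-1}-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.\tag{15}$$
In (6), the term $PBP$ is orthogonal to the others in the Frobenius inner product, so $\|B^+\|_F^2\le\|B\|_F^2+2\|y\|^2/\|s\|^2$. For both formulae, (12) then gives
$$N_{k+1}^p-N_k^p\lesssim\|s_k\|^{p(\beta-1)}\lesssim W_k^{p(1-\beta)}.\tag{16}$$

**THEOREM 3.2** *Suppose that AS.1–AS.3 hold. Algorithm 2.1 terminates within $O(T^{p\beta/(p\beta-1)})$ iterations if $p\beta>1$, and within $\exp(O(T))$ iterations if $p\beta=1$.*

*Proof* By (16), $W_{k+1}^p\le W_k^p(1+CW_k^{-p\beta})$ at successful iterations. Raising this to the power $\beta\le1$ gives $W_{k+1}^{p\beta}\le W_k^{p\beta}+C$. Hence $W_k\lesssim(j+1)^{1/(p\beta)}$ after $j$ successful iterations. If there are $J$ successful iterations, (10) and (12) imply
$$\sum_{j=1}^Jj^{-1/(p\beta)}\lesssim T.$$
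This bounds $J$ as stated, and (13) bounds the total number of iterations. ■

For subspace steps, the negative term in (15) ties the growth of the matrix to the decrease of the objective function.

**LEMMA 3.3** *Suppose that AS.1 and AS.3 hold, and that BFGS is used with subspace steps. Then $W_{k+1}-W_k\lesssim d_kW_k^q$ at every successful iteration.*

*Proof* We omit the index $k$, and may assume that the trace increases. The vector $\nabla m(s)$ is orthogonal to both $s$ and $g$, and so
$$d=\tfrac12s^TBs+\Big(1-\frac1r\Big)\sigma\|s\|^r,\qquad1<\|g\|\le\|Bs\|+\sigma\|s\|^{r-1}.$$

If $\sigma\|s\|^{r-1}\ge\frac12$, then $d\gtrsim\|s\|$, and $\|s\|\gtrsim W^{-\alpha/(r-1)}$ by Lemma 3.1. By (15), the increase in the trace is
$$\lesssim\|s\|^{\beta-1}\lesssim d\,\|s\|^{\beta-2}\lesssim d\,W^q.$$

Otherwise $\|Bs\|\ge\frac12$. Since the trace increases, (15) gives
$$\frac L\kappa\|s\|^{\beta-1}\ge\frac{\|Bs\|^2}{s^TBs}\ge\max\Big[\frac1{2\|s\|},\frac1{8d}\Big].$$
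The first term shows that $\|s\|\gtrsim1$, and the second then shows that $d\gtrsim1$. The increase is thus $\lesssim1\lesssim d$. ■

**THEOREM 3.4** *Suppose that AS.1–AS.3 hold, and that BFGS is used with subspace steps. Algorithm 2.1 terminates within $O(T^{(2-q)/(1-q)})$ iterations if $q<1$, and within $\exp(O(T))$ iterations if $q=1$.*

*Proof* If $q<1$, Lemma 3.3 and (10) give $W_k\lesssim1+TW_k^q$, so that $W_k\lesssim T^{1/(1-q)}$. If $q=1$, then $W_{k+1}\le W_k(1+Cd_k)$ at successful iterations, and (10) gives $W_k\le\exp(O(T))$. By (10) and (12), the number of successful iterations is $\lesssim T\sup_kW_k$. It remains to apply (13). ■

The same estimates apply to periodic restarts and to limited-memory updates.

**COROLLARY 3.5** *Suppose that AS.1–AS.3 hold. Modify Step 3 so that each $B_k$ is obtained by updating $B_0$ with at most $m$ of the earlier pairs $(s_j,y_j)$, where $m$ is fixed. Then the algorithm terminates within $O(T)$ iterations.*

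*Proof* The proof of Lemma 3.1 is unchanged. The estimate (16), applied to each pair used, gives $N_{k+1}^p\le N_0^p+CmW_k^{p(1-\beta)}$. Since $\beta>0$, induction yields $W_k\lesssim1$. Now use (10), (12) and (13). ■

## 4. Examples of sharpness

Fix $\beta$ and the parameters of the algorithm, subject to AS.3. Implied constants now depend only on these.

We say that the algorithm *can require* $N(\epsilon)$ iterations if there is a constant $C$ with the following property. For each $\epsilon$, there is a function satisfying AS.1, with $|f|$, $\|g\|$ and $L$ at most $C$ before scaling, on which at least $N(\epsilon)$ successful iterations occur.

We say that the algorithm *can fail* if, for one bounded function satisfying AS.1 and having a bounded gradient, the iterates converge and $\|g_k\|>1$ for all $k$. The limit is then not a critical point, and the algorithm does not stop for any $\epsilon\le1$.

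As in [3], we first prescribe what the algorithm sees and then interpolate. The *length* of a part of a run is the sum of the norms of its accepted steps. The following two lemmas are proved in the Appendix.

**LEMMA 4.1** *Let $(x_i,f_i,g_i)$ be a finite or infinite sequence of scaled data in $\mathbb R^2$ or $\mathbb R^3$, with $x_0=0$ and $f_0=0$. Put $s_i=x_{i+1}-x_i\ne0$ and $t_i=\sum_{j<i}\|s_j\|$. Suppose that*

(a) *all $s_i$ lie in a fixed closed convex cone that contains no line;*

(b) *$\|g_i\|\lesssim1$ and $\|g_i-g_j\|\lesssim|t_i-t_j|^\beta$;*

(c) *$|f_{i+1}-f_i-g_i^Ts_i|\lesssim\min[\|s_i\|,\|s_i\|^{1+\beta}]$;*

(d) *$t_i\lesssim T$.*

*Let $Z$ be a finite set with $\|z-x_i\|\gtrsim1+\|x_i\|$ for all $z\in Z$ and all $i$. Then there is a function satisfying AS.1, with $|f|,\|g\|,L\lesssim1$, whose scaled version interpolates the data and vanishes on $Z$.*

We write matrices in the plane as
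$$B=\mu vv^T+Muu^T,\tag{17}$$
where $v$ and $u$ are orthonormal. The eigenvalue $M$ is the one that will become large.

**LEMMA 4.2** *Let $B$ be given by (17) with $M>0$. Let $s=\xi v$ and $y=\xi(h_1v+h_2u)$, where $\xi>0$ and $|h_1|,|h_2|\le M/2$. For BFGS, assume also that $\mu>0$ and $h_1=|h_2|>0$. Then the update is performed, and $B^+$ has the form (17) in a rotated frame $(v^+,u^+)$, where*
$$v^+=\cos\theta\,v-\operatorname{sign}(h_2)\sin\theta\,u,\qquad0\le\theta\le\frac{2|h_2|}M,$$
$$|\mu^+|\le|h_1|+|h_2|,\qquad M+\frac{h_2^2}{3M}\le M^+\le2M.$$
*For BFGS, moreover, $0<\mu^+\le h_1$ and $M^+\ge M+h_1$.*

### 4.1 Steps satisfying the Cauchy condition

Let $n=2$, and let the unscaled initial matrix be $\operatorname{diag}(1,M_0)$. Here $M_0\ge100$ is a constant for which the unscaled $\sigma_0$ satisfies $\sigma_0(25/M_0)^{r-1}\le\frac14$. If $p\beta<1$ we take $\epsilon=1$. If $p\beta\ge1$, AS.3 implies that $r\ge2$. Scaling multiplies $\sigma M^{1-r}$ by $\epsilon^{r-2}$, so in both cases we initially have
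$$|\mu|\le M/100,\qquad\sigma(25/M)^{r-1}\le\tfrac14.\tag{18}$$

*Construction of the steps and gradients.* At each iteration, take the step $s=(25/M)v$ determined by the current matrix, and let the function value change by $g^Ts$. We group the iterations in pairs. Each pair starts with the gradient $g_*=-2(e_1+e_2)$. Its two gradient changes are $y$ and $-y$, where
$$y=\tau(v\pm u),\qquad\tau=c_0\min[1,M^{-\beta}].$$
Here $v$, $u$ and $M$ are taken at the start of the pair, and $c_0>0$ is a small constant.

Lemma 4.2 applies to the first update, with $h_1=|h_2|=\tau M/25$. For PSB it also applies to the second. For BFGS the second update is skipped, since $-y^Tv^+=-\tau(\cos\theta-\sin\theta)<0$. Each update performed rotates the frame by $O(c_0)$, leaves $|\mu|=O(c_0M)$, and does not decrease $M$.

The two choices of sign are mirror images, so they give opposite net rotations over the pair. We choose one that turns $v$ towards $e_1$. Then $v$ always remains within an angle $O(c_0)$ of $e_1$.

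*Verification that the algorithm can generate these data.* For small $c_0$ we have $-g^Tv\ge\frac32$, $|g^Tu|\ge\frac32$ and $\|g\|\le3$. By (18), $g^TBg\ge2M$. The model decrease at the Cauchy step is therefore at most
$$\frac{\|g\|^4}{2g^TBg}<\frac{21}M,$$
whereas our step gives
$$d\ge\frac{25}M\Big(\frac32-\frac18-\frac14\Big)>\frac{25}M.$$
Thus (4) holds. A negative value of $\mu$ can only come from an update, so $d\le(1+O(c_0))|g^Ts|$. Hence $\rho\ge\eta_2$ for small $c_0$. Every iteration is successful, $\sigma$ never increases, and (18) persists.

**THEOREM 4.3** *Suppose that AS.3 holds. With $n=2$, the initial matrix and steps above, and any parameter rule, Algorithm 2.1 can require $T^{p\beta/(p\beta-1)}$ iterations if $p\beta>1$, can require $e^T$ iterations if $p\beta=1$, and can fail if $p\beta<1$.*

*Proof* We apply Lemma 4.1 with $Z=\emptyset$. Conditions (a) and (c) are immediate. A gradient differs from $g_*$ only in the middle of a pair. It then differs by $O(M^{-\beta})$, while both adjacent steps have norm at least $25/(2M)$. This proves (b).

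By Lemma 4.2, each pair multiplies $M$ by at least $1+c\tau^p$, for a constant $c>0$. While $M<1$, this growth is geometric, so that part of the run has length $\lesssim\delta^{\beta-1}\le T$. Once $M\ge1$, each pair increases $M^{p\beta}$ by at least a positive constant. The next $J$ pairs thus have length
$$\lesssim\sum_{j=1}^Jj^{-1/(p\beta)}.$$
Condition (d) therefore holds in the three cases with $J=\lceil T^{p\beta/(p\beta-1)}\rceil$, $J=\lceil e^T\rceil$ and $J=\infty$, respectively. All gradient norms exceed $1$. In the last case the run has finite length, so the iterates converge. ■

### 4.2 BFGS with model minimizers

We now use BFGS with the identity as unscaled initial matrix. Unless stated otherwise, each step is the global minimizer of the strictly convex model.

Suppose that the model is minimized over a subspace containing $g$, and that the restriction of $B$ to this subspace is diagonal in an orthonormal basis, with entries $\mu_j$. If $-g$ has components $\zeta_j$ in this basis, then $s$ has components $\zeta_j/(\mu_j+\lambda)$, where $\lambda=\sigma\|s\|^{r-2}$. In particular,
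$$\sigma\|s\|^{r-1}\le\|g\|,\qquad\zeta_j\le\mu_j\|s\|+\sigma\|s\|^{r-1}.\tag{19}$$
With $\sigma_0$ the unscaled initial parameter, define
$$a=2/\kappa\ge4,\qquad\bar\sigma=\max[\sigma_0,\gamma_3/\gamma_1],\qquad\ell=\max[\sigma,\bar\sigma]^{-1/(r-1)}\le1.$$
When $\sigma\ge1$ and $\|g\|\lesssim1$, (19) gives
$$\|s\|\lesssim\ell,\qquad\text{and}\qquad\|s\|\ge\ell\ \text{ if }\zeta_j\ge2\text{ and }\mu_j\le1/\ell\text{ for some }j.\tag{20}$$

At accepted points we use two kinds of function value. The *linear value* $f+g^Ts$ gives $\rho\ge1$. The *poor value* $f-\eta_1d$ gives $\rho=\eta_1$, and is used only when
$$|g^Ts|\lesssim\|s\|^{1+\beta}.\tag{21}$$
Since $0<d\le|g^Ts|$ and our gradients are bounded, both kinds satisfy condition (c) of Lemma 4.1.

The construction involves a small constant $c_0$ and a large constant $M_*\ge2$. The estimates used to choose these two constants do not depend on them.

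*Construction of the first iterations.* Let $x_0=0$, $f_0=0$ and $g_0=-2w$, where $w=(e_2-e_1)/\sqrt2$. As long as $\sigma<1$, give the trial point the value $0$, so that it is rejected. Let $Z$ be the set of these trial points. No later step will be rejected.

Now $\sigma\in[1,\bar\sigma]$. We keep it in this interval by the following *holding policy*: use the poor value if $\sigma<1/\gamma_1$, and the linear value otherwise. By (7), this works for every parameter rule. We use the policy only for steps with $\|s\|\gtrsim1$, for which (21) holds.

After the first three accepted steps, prescribe the gradients $-4e_2$, $-2e_2$ and $-ae_1$. The steps point along $w$, $e_2$ and $e_2$, and have norms $\asymp1$ by (19). The first update is skipped because $y^Ts<0$. The second produces $B=\operatorname{diag}(\delta^{1-\beta},M)$ with $M=2/\|s\|\asymp1$. The third is skipped because
$$\frac{y^Ts}{\|y\|\|s\|}=\frac2{\sqrt{4+a^2}}<\kappa.$$
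With $(v,u)=(e_1,e_2)$, we have reached a state in which
$$g=-av,\qquad0<\mu\le\ell^{\beta-1},\qquad\ell M\gtrsim1.\tag{22}$$

*Construction of a stiffening phase.* This phase starts from (22) and increases $M$, while $\ell$ stays constant. Put $\tau=c_0\ell^\beta$, and repeat the following pair of iterations.

The first step is $s=\xi v$, with $\ell\le\xi\lesssim\ell$ by (20). Prescribe $y=\tau(v\pm u)$. For small $c_0$, Lemma 4.2 applies and gives
$$M^+\ge M+\tau/\xi,\qquad0<\mu^+\le\ell^{\beta-1},\qquad\theta\le\frac{2\tau}{\ell M}\lesssim\tau.$$

Write the new gradient as $-a_1v^+-b_1u^+$. For small $c_0$,
$$a_1=(a-\tau)\cos\theta+\tau\sin\theta\in[2,a-\tau/2],\qquad|b_1|\le a\theta+\tau\lesssim\tau.$$
The second step thus satisfies $\ell\le\|s\|\lesssim\ell$ and makes an angle $O(\tau)$ with $v^+$. After it, prescribe the gradient $-av^+$. The corresponding change $y$ satisfies
$$y^Ts=\frac{(a_1-a)a_1}{\mu^++\lambda}+\frac{b_1^2}{M^++\lambda}\le\frac{-\tau+O(\tau^2)}{\mu^++\lambda}<0.$$
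The update is skipped, and (22) holds again.

In each pair, choose the sign that turns $v$ towards its position at the start of the phase. Then $v$ stays within the angle
$$\bar\theta=\frac{2c_0\ell^\beta}{\ell M}\tag{23}$$
of that position, where $M$ is the value at the start of the phase. Any two gradients of the phase differ by $O(\ell^\beta)$, and all its steps have norm at least $\ell$. Thus (b) holds within the phase.

Each pair increases $M$ by $\gtrsim c_0\ell^{\beta-1}$. Once $c_0$ is fixed, reaching a target $M'$ therefore takes a length
$$\lesssim\ell+M'\ell^{2-\beta}.\tag{24}$$

*Construction of a raising phase.* This phase uses a large $M$ to increase $\sigma$, leaving $B$ unchanged. It is designed for the parameter rule
$$\sigma_{k+1}=\sigma_k\ \text{ if }\rho_k\ge\eta_2,\qquad\sigma_{k+1}=\gamma_2\sigma_k\ \text{ otherwise.}\tag{25}$$
It starts from (22), with $M\ge M_*$ and
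$$1\le\sigma\le\max[\bar\sigma,\gamma_2M^\alpha].\tag{26}$$
Let $\ell_1=M^{-1/(1+\beta)}$. The gradients are taken from the segment
$$G(z)=-a\big(zv+(1-z)u/\kappa\big),\qquad0\le z\le1,$$
on which $1<\|G(z)\|\le a/\kappa$. To *move* $z$ to a given value means that, after each step $s$, we change $z^{1/\beta}$ by $\|s\|$ in the required direction, stopping at that value. Linear values are used during a move. Since $z^{1/\beta}$ is a 1-Lipschitz function of length, (b) holds within a move.

The phase has three parts.

1. Move $z$ from $1$ to $\ell_1^\beta$.
2. While $\sigma<M^\alpha$, keep the gradient fixed and use poor values.
3. Move $z$ back to $1$.

Inequality (26) persists throughout. Together with (8), it gives
$$\ell\gtrsim M^{-\alpha/(r-1)}\ge\ell_1.\tag{27}$$
Hence $\mu\lesssim\ell_1^{\beta-1}$, and also $\sigma\lesssim M^\alpha=\ell_1^{1+\beta-r}$. Since $z\ge\ell_1^\beta$, (19) yields
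$$1\lesssim\|s\|/\ell_1+(\|s\|/\ell_1)^{r-1}.$$
Every step of the phase therefore satisfies
$$\|s\|\gtrsim\ell_1,\qquad v^Ts\ge0,\qquad0\le u^Ts\lesssim1/M=\ell_1^{1+\beta}.\tag{28}$$

In part 1, $y$ is a positive multiple of $v-u/\kappa$. Thus $y^Ts\le(1+\kappa^{-2})^{-1/2}\|y\|\|s\|$, and the update is skipped.

In part 2, $y=0$. Poor values are allowed, because (28) gives
$$|g^Ts|\lesssim\ell_1^\beta\|s\|+\ell_1^{1+\beta}\lesssim\|s\|^{1+\beta}.$$
Each of these iterations multiplies $\sigma$ by $\gamma_2$.

In part 3, $y$ is a positive multiple of $u/\kappa-v$. For large $M_*$, (28) gives $u^Ts\le\kappa v^Ts$. Then $y^Ts\le0$, and the update is skipped.

Each move is finite and has length $\lesssim1$. By (19), the steps in part 2 are bounded by a geometric sequence with sum $\lesssim\ell$, where $\ell$ is taken at the start of the phase. The whole phase thus has length $\lesssim1$. It ends with (22), (26) and $\sigma\ge M^\alpha$, so that
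$$\ell^{2-\beta}\le M^{-q}.\tag{29}$$

*Construction of a short raising phase.* When $q>1$, we also need raising phases with summable lengths. We obtain them in $\mathbb R^3$ with subspace steps, again under (25). All updates performed have $s$ and $y$ in the plane of $e_1$ and $e_2$. Hence $B$ is the direct sum of (17) and the scalar $1$ (we use this phase with $\epsilon=1$), and the earlier constructions are unaffected.

Fix $\nu\in(0,\frac12)$ with $q(1-2\nu)>1$, and put
$$b=M^{-\nu},\qquad\widehat M=M^{1-2\nu},\qquad\ell_1=\widehat M^{-1/(1+\beta)},\qquad c=\ell_1^\beta\le1.$$
Start from (22), with $M\ge M_*$ and with (26) valid for $\widehat M$ in place of $M$. That inequality will persist, so $\ell\gtrsim\ell_1$ as in (27). Linear values are used except in part 3.

1. Use the gradients $-av-zu$, and move $z$ from $0$ to $b$. Here $y^Ts\le0$.

2. Take one more step, and prescribe $y=-ce_3$. Then $y^Ts=0$. Also $\|y\|\lesssim\|s\|^\beta$, since $\|s\|\ge\ell$ by (20).

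3. While $\sigma<\widehat M^\alpha$, minimize over $\operatorname{span}\{av+bu,e_3\}$, keep the gradient fixed and use poor values. The restricted matrix is diagonal. Its first entry is at least $Mb^2/(a^2+1)\gtrsim\widehat M$, and its second is $1$. Applying (19) to $e_3$ gives $\|s\|\gtrsim\ell_1$ as before. Thus $|g^Ts|\lesssim c\|s\|+1/\widehat M\lesssim\|s\|^{1+\beta}$, which is (21).

4. Minimize once over $\operatorname{span}\{av+ce_3,u\}$, and prescribe $y=ce_3$. The restricted matrix is diagonal, with first entry at most $\max[\mu,1]\le1/\ell$. Hence $\|s\|\ge\ell$ and $\|y\|\lesssim\|s\|^\beta$. Moreover $e_3^Ts\le(c/a)\|s\|\le\kappa\|s\|$.

5. Move $z$ back to $0$. Here $y$ is a positive multiple of $u$, and $u^Ts\le1/M\le\kappa\ell\le\kappa\|s\|$ for large $M_*$.

Both subspaces contain the current gradient, every update is skipped, and (b) holds within the phase. The length of the phase is $\lesssim b^{1/\beta}+\ell$, with $\ell$ taken at its start. It ends with (22) and
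$$\ell\le\widehat M^{-\alpha/(r-1)}.\tag{30}$$

*Construction of the objective function.* Our runs consist of the first iterations, one stiffening phase under the holding policy, a sequence of *cycles*, and possibly a final part. A cycle is a raising phase, or a short raising phase, followed by a stiffening phase with linear values that at least doubles $M$. Each run uses only one kind of raising phase. Since $M$ never decreases, the required version of (26) holds at the start of each cycle.

**LEMMA 4.4** *Suppose that the final part, if present, leaves $B$ unchanged, has gradients of the form $G(z)$, and satisfies* (b) *and* (c) *within itself. Then the whole run satisfies* (a), (b), (c) *and the condition on $Z$ in Lemma 4.1.*

*Proof* Condition (c) has been checked above. The stiffening phase of a cycle starts with $\ell M\gtrsim M^{1-\alpha/(r-1)}$, by (26). Since $M$ at least doubles in each cycle,
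$$\sum_{\text{stiffening phases}}\frac1{\ell M}\lesssim1.\tag{31}$$
By (23), $v$ therefore remains within an angle $O(c_0)$ of $e_1$.

Let $K$ be the cone of vectors whose planar part has polar angle in $[-\pi/8,5\pi/8]$ and whose third component, if any, is nonnegative. For small $c_0$, all accepted steps after the first lie in $K$. The first has polar angle $3\pi/4$, so (a) holds.

Condition (b) holds within the first iterations and within each phase, and hence within each cycle. At the endpoints of cycles the gradient is $-av$. Consider two such endpoints, separated by a length $t$. Every stiffening phase between them has $\ell\le t$. By (23) and (31), the two gradients differ by at most $a\sum\bar\theta\lesssim t^\beta$. The triangle inequality, with a bounded number of terms, now gives (b) for any two points.

It remains to consider $Z$. Let the first accepted step be $\xi w$, computed with parameter $\sigma\ge1$, so that $\xi\asymp1$. A rejected step is $\xi'w$, computed with some $\sigma'\le\min[1,\sigma/\gamma_2]$, and $\xi'>\xi$. Subtracting the two optimality conditions gives
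$$\delta^{1-\beta}(\xi'-\xi)+\sigma'\big((\xi')^{r-1}-\xi^{r-1}\big)=(\sigma-\sigma')\xi^{r-1}\gtrsim1.$$
Thus $\xi'-\xi\gtrsim1$. Every iterate $x\ne0$ lies in $\xi w+K$, and $w$ makes an angle of at least $\pi/8$ with $K$. Therefore
$$\|\xi'w-x\|\gtrsim(\xi'-\xi)+\|x-\xi w\|\gtrsim1+\|x\|.$$
The resulting bound also holds for $x=0$, because $\xi'\gtrsim1$. ■

All prescribed gradients at iterates have norm greater than $1$. To obtain a lower bound, it therefore remains only to keep the total length $\lesssim T$.

**THEOREM 4.5** *Let $r\ge1+\beta$, $n=2$ and $B_0=I$, and use BFGS with global model minimizers. For every parameter rule, Algorithm 2.1 can require $T^2=\epsilon^{-2(1+\beta)/\beta}$ iterations.*

*Proof* After the first iterations, stiffen under the holding policy until $M\ge T$. Since $\ell\asymp1$, this has length $\lesssim T$ by (24). Use no cycles.

Take one more step, which has norm $\asymp1$, and change the gradient from $G(1)$ to $G(0)$. The update is skipped, as in part 1 of a raising phase. Keep the gradient $G(0)$ for $\lceil TM\rceil$ iterations, with linear values. Whatever happens to $\sigma$, each of these steps has norm at most $a/(\kappa M)$. The total length is $\lesssim T$, so Lemmas 4.4 and 4.1 apply. ■

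**THEOREM 4.6** *Let $r\ge1+\beta$ and $B_0=I$, and use BFGS with the parameter rule (25).*

(i) *With $n=2$ and global model minimizers, Algorithm 2.1 can require $T^{(2-q)/(1-q)}$ iterations if $q<1$, $2^T$ iterations if $q=1$, and $2^{q^T}$ iterations if $q>1$.*

(ii) *With $n=3$ and suitable subspace steps, Algorithm 2.1 can fail if $q>1$.*

*Proof* After the first iterations, stiffen until $M\ge M_*$. This has length $\lesssim1$.

(i) In a cycle that starts with the value $M$, use a raising phase and then stiffen to the target $2\max[M,M^q]$. By (24) and (29), the cycle has length $\lesssim\max[1,M^{1-q}]$.

If $q<1$, continue until $M\ge T^{1/(1-q)}$. The starting values of $M$ at least double from one cycle to the next, so the lengths sum to $O(T)$. If $q\ge1$, perform $\lceil T\rceil$ cycles, again with total length $O(T)$. These give $M\ge2^T$ when $q=1$, and $M\ge2^{q^T}$ when $q>1$.

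For the final part, use the gradients $G(z)$ and move $z$ from $1$ to $0$. The updates are skipped, as in part 1 of a raising phase. The move is finite, since $B$ and $\sigma$ are fixed and $\|g\|>1$, and its length is $\lesssim1$. Then keep the gradient $G(0)$ for $\lceil TM\rceil$ iterations, with linear values. This adds a length $\lesssim T$. Lemmas 4.4 and 4.1 give the three bounds.

(ii) Take $\epsilon=1$ and perform infinitely many cycles. Each uses a short raising phase and then stiffens to the target $2M$. By (24) and (30), a cycle that starts with the values $M$ and $\ell$ has length
$$\lesssim M^{-\nu/\beta}+\ell+M^{1-q(1-2\nu)}.$$
The values of $M$ grow at least geometrically. Since $q>1$ implies $\alpha>0$, (30) shows that the values of $\ell$ are bounded by a decreasing geometric sequence. The total length is therefore finite. Lemmas 4.4 and 4.1 provide the function, and the iterates converge. ■

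Theorems 3.2 and 4.3 give the first two rows of Table 1, and Theorems 3.4 and 4.6 give the third.

## 5. Discussion

The bound of [3] does not extend to either of the two full-memory formulae, even for Lipschitz gradients. When $\beta=1$ and only the Cauchy condition is imposed, the worst case is $\Theta(\epsilon^{-4})$ for PSB and $\exp(\Theta(\epsilon^{-2}))$ for BFGS. The exponential order found in [8] for trust regions with prescribed matrices is thus attained, in the regularization setting, by an actual updating formula. Corollary 3.5 shows that bounding the memory removes these losses without any knowledge of $\beta$.

With bounded matrices, all powers $r\ge2$ lead to the same order of complexity [3]. This is no longer true for BFGS with subspace steps. For $\beta=1$, the sharp order is $\epsilon^{-(6-4/r)}$, that is, $\epsilon^{-4}$ for quadratic and $\epsilon^{-14/3}$ for cubic regularization. If $\beta\ge\frac12$, then $q<1$ for every $r\ge1+\beta$. If $\beta<\frac12$, termination is guaranteed in this range of powers exactly when
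$$r\le\frac{1-\beta^2}{1-2\beta}.$$
The critical Hölder exponents for $r=2$ and $r=3$ are therefore $2-\sqrt3$ and $3-\sqrt7$.

Our examples have some limitations. The functions giving finite lower bounds depend on $\epsilon$, although their constants do not. The steps in Theorem 4.3 satisfy (4) but are deliberately poor. Theorem 4.6 uses a rule that never lowers $\sigma_k$. For rules that lower it whenever $\rho_k\ge\eta_2$, and for $0<q<1$, our results only place the worst case between $T^2$ and $T^{(2-q)/(1-q)}$.

Two further questions remain open. When $q>1$ and every step is a global minimizer, we have proved a doubly exponential lower bound but have not decided whether BFGS always terminates. We have also not determined the sharp order for PSB with subspace steps.

## References

[1] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989), pp. 727–739.

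[2] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), pp. 71–120.

[3] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients*, Optim. Methods Softw. (2017), doi:10.1080/10556788.2016.1268136.

[4] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Universal regularization methods: varying the power, the smoothness and the accuracy*, SIAM J. Optim. 29 (2019), pp. 595–615.

[5] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13 (2002), pp. 693–701.

[6] J.E. Dennis and J.J. Moré, *Quasi-Newton methods, motivation and theory*, SIAM Rev. 19 (1977), pp. 46–89.

[7] J.E. Dennis and R.B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.

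[8] Y. Diouane, M.L. Habiboullah, and D. Orban, *Complexity of trust-region methods in the presence of unbounded Hessian approximations*, arXiv:2408.06243, 2024.

[9] Y. Diouane, M.L. Habiboullah, and D. Orban, *A proximal modified quasi-Newton method for nonsmooth regularized optimization*, arXiv:2409.19428, 2024.

[10] G. Leconte and D. Orban, *Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151, 2023.

[11] W.F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program. 99 (2004), pp. 49–61.

[12] W. Ou, A. Paudice, and X. Wang, *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

[13] M.J.D. Powell, *A new algorithm for unconstrained optimization*, in *Nonlinear Programming*, Academic Press, New York, 1970, pp. 31–65.

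[14] M.J.D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Program. 29 (1984), pp. 297–303.

[15] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[16] Ph.L. Toint, *Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space*, IMA J. Numer. Anal. 8 (1988), pp. 231–252.

[17] H. Zhou, C. Liu, and T. Suzuki, *Gradient descent is optimal for nonconvex optimization when $d\ge7$*, arXiv:2612.39689, 2026.

## Appendix

*Proof of Lemma 4.1* We use Whitney's extension theorem in the following form [15, Chapter VI, Theorem 4]. Suppose that values $f$ and vectors $g$ are given on a set $E\subset\mathbb R^n$, that $|f|,\|g\|\le C$, and that
$$\|g(x)-g(x')\|\le C\|x-x'\|^\beta,\qquad|f(x')-f(x)-g(x)^T(x'-x)|\le C\|x-x'\|^{1+\beta}\tag{A1}$$
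for all $x,x'\in E$. Then $f$ extends to a continuously differentiable function on $\mathbb R^n$ whose gradient equals $g$ on $E$. The extension, its gradient and the Hölder constant of its gradient are bounded by $C$ times a constant depending only on $n$ and $\beta$. (If $E$ is not closed, the data first extend to its closure by continuity.)

Let $E$ consist of the points $x_i$ and the set $Z$, and assign zero values and gradients on $Z$. By (a), there is a fixed vector $e$ with $e^Ts_i\ge\|s_i\|$ for all $i$. Hence $|t_i-t_j|\lesssim\|x_i-x_j\|$, and (b) gives the first inequality in (A1) for the points $x_i$. For the second,
$$|f_j-f_i-g_i^T(x_j-x_i)|\le\sum_l\Big(|f_{l+1}-f_l-g_l^Ts_l|+\|g_l-g_i\|\|s_l\|\Big)\lesssim|t_i-t_j|^{1+\beta},$$
where the sum is over $\min[i,j]\le l<\max[i,j]$.

For two points of $Z$, (A1) is trivial. Consider $z\in Z$ and a point $x_i$. Conditions (b) and (c) give $|f_i|\lesssim t_i\lesssim\|x_i\|$. The two left-hand sides in (A1) are therefore $\lesssim1$ and $\lesssim\|z-x_i\|$, in either order of the points. Since $\|z-x_i\|\gtrsim1$, (A1) follows.

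Finally, undo the scaling (9). The inequalities (A1) are unchanged, the values become $\lesssim t_i/T\lesssim1$ by (d), and the gradients become $\lesssim\epsilon$. Whitney's theorem now applies with a constant independent of $\epsilon$. ■

*Proof of Lemma 4.2* For BFGS, $y^Ts=\|y\|\|s\|/\sqrt2>\kappa\|y\|\|s\|$, so the update is performed. In the basis $(v,u)$, formulae (5) and (6) give
$$B^+=\begin{pmatrix}h_1&h_2\\h_2&M+\chi\end{pmatrix},$$
where $\chi=h_1$ for BFGS and $\chi=0$ for PSB. The larger eigenvalue satisfies $M^+\ge M+\chi$, and hence $M^+-h_1\ge M/2$. The eigenvalue equations and the trace give
$$M^+=M+\chi+\frac{h_2^2}{M^+-h_1},\qquad\mu^+=h_1-\frac{h_2^2}{M^+-h_1},\qquad u^+\parallel u+\frac{h_2}{M^+-h_1}\,v.$$
Thus $\theta\le\tan\theta\le2|h_2|/M$ and $h_2^2/(M^+-h_1)\le|h_2|$. It follows that $|\mu^+|\le|h_1|+|h_2|$ and $M^+\le2M$. Then $M^+-h_1\le3M$, which gives the lower bound on $M^+$. For BFGS, $\mu^+>0$ because the update preserves positive definiteness. ■
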